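\documentclass[leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Ct}{\widetilde{\mathbf{C}}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Nb}{\mathbf{N}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\nrm}[1]{\|#1\|_2}

\title{A Short Proof of the Stability Bounds for the\\ Sherman-Morrison-Woodbury Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

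\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the forward and backward error bounds of Ma, Boutsikas, Ghadiri, and Drineas for the Sherman-Morrison-Woodbury (SMW) formula with approximate inverses. Both bounds come from one inequality, which is proved by expanding a single matrix product. We recover the original constants with no additional hypotheses, and we do not need the update matrices to have full rank.
\end{abstract}

\section{Introduction}\label{sec:intro}

The SMW formula turns the inverse of a matrix into the inverse of a low-rank modification of it; Hager~\cite{hager} surveys its history and uses. Let $\Ab\in\mathbb{R}^{n\times n}$ be invertible, let $\Ub,\Vb\in\mathbb{R}^{n\times k}$, and set $\Bb=\Ab+\Ub\Vb^T$. The formula says that if the \emph{capacitance matrix} $\Cb=\Ib+\Vb^T\Ab^{-1}\Ub$ is invertible, then so is $\Bb$, and
\begin{equation}\label{smw}
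\Bb^{-1}=\Ab^{-1}-\Ab^{-1}\Ub\Cb^{-1}\Vb^T\Ab^{-1}.
\end{equation}

Ma, Boutsikas, Ghadiri, and Drineas~\cite{ma} analyzed what happens when both inversions are inexact. One starts from an approximation $\Yb$ of $\Ab^{-1}$, forms $\Ct=\Ib+\Vb^T\Yb\Ub$, computes an approximation $\Wb$ of $\Ct^{-1}$, and returns
\begin{equation*}
\Gb=\Yb-\Yb\Ub\Wb\Vb^T\Yb .
\end{equation*}
The two inversion errors and their sizes are
\begin{align}
\Eb_1&=\Yb-\Ab^{-1}, & \epsilon_1&=\nrm{\Eb_1},\label{e1}\\
\Eb_2&=\Wb-\Ct^{-1}, & \epsilon_2&=\nrm{\Eb_2}.\label{e2}
\end{align}
The main result of~\cite{ma} is a pair of estimates in terms of $\epsilon_1$ and $\epsilon_2$, and we reprove both:
\begin{itemize}
\item Forward error (Theorem~\ref{thm:f}): a bound on $\nrm{\Gb-\Bb^{-1}}$.
\item Backward error (Theorem~\ref{thm:b}): a bound on $\nrm{\Gb^{-1}-\Bb}$.
\end{itemize}

Our observation is that these are two cases of the same problem. Given $\Xb=\Nb^{-1}$, the inverse of another invertible matrix $\Mb$ is the solution $\Hb$ of the linear \emph{update equation}
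\begin{equation}\label{update}
\Hb+\Xb(\Mb-\Nb)\Hb=\Xb .
\end{equation}
Lemma~\ref{lem} bounds how far this solution moves when $\Xb$ is inexact. The forward bound comes from the update that takes $\Ab$ to $\Bb$. The backward bound comes from the update that takes $\Ct$ to the identity.

Section~\ref{sec:background} contains notation, a comparison with earlier proofs, and the lemma. The two theorems are proved in Section~\ref{sec:bounds}. Section~\ref{sec:examples} checks the estimates on scalar examples, and Section~\ref{sec:future} lists two questions.

\section{Background}\label{sec:background}

\subsection{Notation}

Matrices are set in bold, $\nrm{\cdot}$ is the spectral norm, and $\lambda=\nrm{\Ub}\nrm{\Vb}$. Our $\Yb$, $\Wb$, and $\Gb$ are called $\widetilde{\Ab}^{-1}$, $\mathbf{Z}^{-1}$, and $\widetilde{\Bb}^{-1}$ in~\cite{ma}; we rename them because we do not assume that they are invertible. As in~\cite{ma}, the definition of $\epsilon_2$ presupposes that $\Ct$ is invertible.

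Apart from eqn.~\eqref{smw}, we use one standard fact. If $\Kb$ is square and $\nrm{\Kb}\le\theta<1$, then $\nrm{(\Ib+\Kb)\mathbf{x}}\ge(1-\theta)\nrm{\mathbf{x}}$ for every vector $\mathbf{x}$. Hence $\Ib+\Kb$ is invertible and
\begin{equation}\label{neumann}
\nrm{(\Ib+\Kb)^{-1}}\le\frac{1}{1-\theta}.
\end{equation}

\subsection{Prior Work}

Yip~\cite{yip} approached the stability of the SMW formula by bounding the condition number of $\Cb$. Ghadiri, Peng, and Vempala~\cite{gpv} allowed approximate inverses and proved a backward error bound in the Frobenius norm. Hashemi and Nakatsukasa~\cite{hn1,hn2} study a different problem, the rounding errors made in solving a linear system with the rank-one formula.

The bounds considered here are Theorems~2 and~6 of~\cite{ma}, and we know of no proofs other than those given there. That paper uses a separate argument for each, together with a perturbation lemma for inverses adapted from~\cite{gpv}. The forward error is telescoped into five terms, which are estimated one at a time. The backward error takes a further application of the Woodbury identity and three applications of the lemma. Two of the three are nested: they control first $\Wb^{-1}$ and then $(\Wb^{-1}-\Vb^T\Yb\Ub)^{-1}$.

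We keep two ideas from~\cite{ma}: splitting off the term that contains $\Eb_2$ in the forward error, and viewing $\Gb^{-1}$ as a low-rank update of $\Yb^{-1}$ in the backward error. Lemma~\ref{lem} replaces both the telescoping and the nested inversions. In particular, we never estimate $\Ct^{-1}-\Cb^{-1}$ and never invert $\Wb$.

The algebra behind Lemma~\ref{lem} is familiar from the theory of the Riccati map $\Xb\mapsto(\Ib+\Xb\Sb)^{-1}\Xb$. For positive semidefinite matrices, eqn.~\eqref{identity} below follows from the difference formulas recorded by Del Moral and Horton~\cite[Lemma~2.2]{dh}, and we claim no novelty for it. Our contribution is the reduction of both error bounds to this one identity.

\subsection{A lemma on inexact updates}

\begin{lemma}\label{lem}
Let $\Mb$ and $\Nb$ be invertible matrices of the same size. Let $\Xb=\Nb^{-1}+\Eb$ and $\Jb=\Nb-\Nb\Mb^{-1}\Nb$. If $\nrm{\Eb\Jb}\le\theta<1$, then eqn.~\eqref{update} has a unique solution $\Hb$, and
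\begin{equation*}
\nrm{\Hb-\Mb^{-1}}\le\frac{\nrm{\Mb^{-1}\Nb}\,\nrm{\Eb}\,\nrm{\Nb\Mb^{-1}}}{1-\theta}.
\end{equation*}
\end{lemma}

\begin{proof}
Eqn.~\eqref{update} reads $\Tb\Hb=\Xb$ with $\Tb=\Ib+\Xb(\Mb-\Nb)$. Since $\Xb\Nb=\Ib+\Eb\Nb$,
\begin{equation}\label{product}
\Tb\Mb^{-1}=\Xb-\Eb\Nb\Mb^{-1}.
\end{equation}
Multiplying on the right by $\Nb$ gives $\Tb\Mb^{-1}\Nb=\Ib+\Eb\Jb$, which is invertible. Hence $\Tb$ is invertible, with $\Tb^{-1}=\Mb^{-1}\Nb(\Ib+\Eb\Jb)^{-1}$. Multiplying eqn.~\eqref{product} on the left by $\Tb^{-1}$ gives
\begin{equation}\label{identity}
\Hb-\Mb^{-1}=\Mb^{-1}\Nb\,(\Ib+\Eb\Jb)^{-1}\,\Eb\,\Nb\Mb^{-1}.
\end{equation}
Now take norms and use eqn.~\eqref{neumann}.
\end{proof}

\section{The Bounds}\label{sec:bounds}

Each theorem takes one application of Lemma~\ref{lem}.

\subsection{Forward Error Bound}

\subsubsection{Assumptions}\label{ass:f}

Suppose that $\Cb$ is invertible and that
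\begin{equation}\label{hyp:f}
\nrm{\Cb^{-1}}\le\alpha,\qquad \lambda\alpha\epsilon_1<\tfrac12 .
\end{equation}
These are the hypotheses of~\cite{ma}, without the requirement that $\Ub$ and $\Vb$ have full column rank.

\subsubsection{The bound}

\begin{theorem}[{\cite[Theorem~2]{ma}}]\label{thm:f}
If the conditions of Section~\ref{ass:f} hold, then
\begin{equation}\label{bound:f}
\nrm{\Gb-\Bb^{-1}}\le\epsilon_1+\epsilon_1\lambda\alpha\left(2\nrm{\Ab^{-1}}+\epsilon_1\right)
+\lambda\left(\nrm{\Ab^{-1}}+\epsilon_1\right)^2\left(\epsilon_2+2\epsilon_1\lambda\alpha^2\right).
\end{equation}
\end{theorem}

The proof passes through the sharper and more compact estimate~\eqref{sharp:f}, which needs only $\lambda\alpha\epsilon_1<1$.

\subsubsection{Proof of Theorem~\ref{thm:f}}

Put $s=\lambda\alpha\nrm{\Ab^{-1}}$ and $t=\lambda\alpha\epsilon_1$, and take $(\Nb,\Mb,\Xb)=(\Ab,\Bb,\Yb)$ in Lemma~\ref{lem}, so that $\Eb=\Eb_1$. By eqn.~\eqref{smw}, $\Jb=\Ub\Cb^{-1}\Vb^T$, which has norm at most $\lambda\alpha$. So we may take $\theta=t$, and both $\Bb^{-1}\Ab=\Ib-\Ab^{-1}\Jb$ and $\Ab\Bb^{-1}=\Ib-\Jb\Ab^{-1}$ have norm at most $1+s$.

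Let $\Hb=\Yb-\Yb\Ub\Ct^{-1}\Vb^T\Yb$. From $\Vb^T\Yb\Ub=\Ct-\Ib$ we get $\Vb^T\Hb=\Ct^{-1}\Vb^T\Yb$, so $\Hb$ solves the update equation $\Hb+\Yb\Ub\Vb^T\Hb=\Yb$. Since $\Gb=\Hb-\Yb\Ub\Eb_2\Vb^T\Yb$, the lemma gives
\begin{equation}\label{sharp:f}
\nrm{\Gb-\Bb^{-1}}\le\epsilon_1\frac{(1+s)^2}{1-t}+\lambda\epsilon_2\left(\nrm{\Ab^{-1}}+\epsilon_1\right)^2 .
\end{equation}
This implies eqn.~\eqref{bound:f}, because writing $1+s=(1-t)+(s+t)$ and using $t<\frac12$ yields
\begin{equation*}
\frac{(1+s)^2}{1-t}=1+(2s+t)+\frac{(s+t)^2}{1-t}\le 1+(2s+t)+2(s+t)^2 .\qquad\square
\end{equation*}

\subsection{Backward Error Bound}

\subsubsection{Assumptions}\label{ass:b}

Suppose that $\nrm{\Cb}\le\beta$ and that, with $b=\beta+\lambda\epsilon_1$,
\begin{equation}\label{hyp:b}
\epsilon_1\nrm{\Ab}<\tfrac12,\qquad \epsilon_2 b<\tfrac12,\qquad \epsilon_2b^2<\tfrac14 .
\end{equation}
These are the numerical hypotheses of~\cite{ma}. That paper also assumes that $\Yb$ and $\Wb^{-1}-\Vb^T\Yb\Ub$ are invertible, which we do not need to assume.

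\subsubsection{The bound}

\begin{theorem}[{\cite[Theorem~6]{ma}}]\label{thm:b}
If the conditions of Section~\ref{ass:b} hold, then $\Gb$ is invertible and
\begin{equation}\label{bound:b}
\nrm{\Gb^{-1}-\Bb}\le2\epsilon_1\nrm{\Ab}^2+4\lambda\epsilon_2(\beta+\lambda\epsilon_1)^2 .
\end{equation}
\end{theorem}

In the proof, the two conditions on $\epsilon_2$ are used only through their sum, and the constant $4$ appears as $1/(1-\frac12-\frac14)$.

\subsubsection{Proof of Theorem~\ref{thm:b}}

Take $(\Nb,\Mb,\Xb)=(\Ct,\Ib,\Wb)$ in Lemma~\ref{lem}, so that $\Eb=\Eb_2$ and $\Jb=\Ct-\Ct^2$. The matrix $\Ct=\Cb+\Vb^T\Eb_1\Ub$ has norm at most $b$, so $\nrm{\Eb\Jb}\le\epsilon_2(b+b^2)<\frac34$. The lemma provides $\Hb$ with
\begin{equation*}
\Hb-\Wb\Vb^T\Yb\Ub\Hb=\Wb\qquad\text{and}\qquad\nrm{\Hb-\Ib}\le4\epsilon_2b^2 .
\end{equation*}
By eqn.~\eqref{neumann}, $\Yb=(\Ib+\Eb_1\Ab)\Ab^{-1}$ is invertible and $\nrm{\Yb^{-1}}\le2\nrm{\Ab}$. Multiplying out,
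\begin{equation*}
\Gb\left(\Yb^{-1}+\Ub\Hb\Vb^T\right)=\Ib+\Yb\Ub\left(\Hb-\Wb\Vb^T\Yb\Ub\Hb-\Wb\right)\Vb^T=\Ib .
\end{equation*}
Thus $\Gb^{-1}=\Yb^{-1}+\Ub\Hb\Vb^T$. Since $\Yb^{-1}-\Ab=-\Yb^{-1}\Eb_1\Ab$, we have
\begin{equation*}
\Gb^{-1}-\Bb=-\Yb^{-1}\Eb_1\Ab+\Ub(\Hb-\Ib)\Vb^T ,
\end{equation*}
and taking norms gives eqn.~\eqref{bound:b}.\hfill$\square$

\section{Numerical Examples}\label{sec:examples}

Two exact calculations show how tight the estimates are; the proofs do not depend on them. In both, $n=k=1$, $\Ab=\Ub=1$, $\Vb=-\lambda$, $\Yb=1+\epsilon_1$, and $\Wb=\Ct^{-1}+\epsilon_2$.

\subsection{Forward error bound}

Let $0<\lambda<1$, $\alpha=1/(1-\lambda)$, and $t=\lambda\alpha\epsilon_1<1$. Then $1+s=\alpha$ and $\Ct=(1-t)/\alpha$, and
\begin{equation*}
\Gb-\Bb^{-1}=\frac{\epsilon_1\alpha^2}{1-t}+\lambda\epsilon_2(1+\epsilon_1)^2 .
\end{equation*}
So eqn.~\eqref{sharp:f} holds with equality, and the error is unbounded as $t\uparrow1$. Section~5 of~\cite{ma} suggests that the smallness condition in eqn.~\eqref{hyp:f} might be weakened or removed. With the bound in the form~\eqref{sharp:f}, the threshold $\frac12$ can be raised to $1$, and no further.

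\subsection{Backward error bound}

Let $\lambda=\frac32$, $\beta=\frac12$, $\epsilon_1=0$, and $0<\epsilon_2<1$, so that eqn.~\eqref{hyp:b} holds. Then $\Bb=-\frac12$ and $\Gb=-2+\frac32\epsilon_2$, and
\begin{equation*}
|\Gb^{-1}-\Bb|=\frac{3\epsilon_2}{2(4-3\epsilon_2)}=\frac{4\lambda\epsilon_2\beta^2}{4-3\epsilon_2}.
\end{equation*}
Letting $\epsilon_2\uparrow1$ shows that the constant $4$ in eqn.~\eqref{bound:b} cannot be lowered.

\section{Future Work}\label{sec:future}

Lemma~\ref{lem} allows the factor $(1+s)^2$ in eqn.~\eqref{sharp:f} to be replaced by $\nrm{\Bb^{-1}\Ab}\nrm{\Ab\Bb^{-1}}$. It would be useful to measure how much of the gap between bound and error, reported in~\cite{ma} for large updates, this removes. Also, the model used here treats matrix sums and products as exact. We do not know whether the update equation leads to an equally short analysis when every operation is rounded, as in~\cite{hn2}.

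\end{document}
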